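# The Price of Memory Is Group Delay: Optimal Dynamic Regret for Online Learning with Memory and Applications to Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with memory is usually analyzed by charging the learner for changing its decisions. This gives the right dependence on the horizon $T$, but it does not tell us how hard a given memory structure or plant is. We show that one computable number does: $\tau$, equal to one plus the group delay of the system's all-pass factor.

For *Online Convex Optimization with Memory* (OCO-M) with any linear memory filter, the minimax static regret on a high-dimensional ball is asymptotically $GR\sqrt{\tau T}$, with leading constant one. We also determine the minimax dynamic regret within a factor $\sqrt5$. In particular, averaging past decisions with nonincreasing weights is asymptotically free, however long the memory.

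For non-stochastic control of any stabilizable time-invariant plant, the minimax regret against $N$ policies and $S$ switches is $\Theta(\sqrt{\tau T(1+S)\log N})$ for large $T$. The hidden constants are absolute, and $\tau$ is obtained from one Riccati equation and one $H_\infty$ norm. Bounds based on switching costs can exceed these values by arbitrarily large factors.

## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly picks $\mathbf x_t$ from a convex set $\mathcal X$ and then pays a convex loss. In OCO-M the loss also depends on the previous $m$ decisions. Performance is measured by the *dynamic regret*

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(\mathbf x_{t-m},\dots,\mathbf x_t)-\sum_{t=1}^T f_t(\mathbf v_{t-m},\dots,\mathbf v_t)$$

against comparators $\mathbf v_t\in\mathcal X$ whose *path length* $\sum_{t=2}^T\|\mathbf v_t-\mathbf v_{t-1}\|$ is at most $C_T$.

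Zhou, Xu and Tzoumas (2023) seek fast and near-optimal learners for this problem, with control as the main application. Like the work it builds on, their Meta-OFW algorithm pays for memory through a *switching cost* $\lambda\sum_t\|\mathbf x_t-\mathbf x_{t-1}\|$. To know whether such a learner is near-optimal on a given system, one must know what the system's memory really costs. There are three obstacles.

- **Challenge I: Worst-Case Bounds Do Not Rank Systems.** The standard lower bounds use specially built losses or plants. The general converse of Xu (2026) holds up to a factor that depends on the plant.
- **Challenge II: Switching Costs Overcharge.** They take the absolute value of every transient, although the learner can shape the transients so that they cancel.
- **Challenge III: The Constraints Are Pointwise.** Frequency-domain methods control energy, whereas decisions, gradients and benchmark trajectories are constrained in every round.

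**Goal.** *Find a computable quantity that gives the minimax regret of each system, together with algorithms that attain it.*

Our starting point is that a Frank–Wolfe update with constant step size is a first-order linear filter. The base-learners of Meta-OFW thus form a bank of low-pass filters. We ask which filter is best for a given memory.

**Contributions.**

- *Algorithmic contributions.* We determine the exact leading constant for OCO-M with linear memory and attain it by filtering the iterates of gradient descent (Theorem 1). We determine the minimax dynamic regret against finite policy classes for every stabilizable plant, up to absolute constants (Theorem 2).
- *Technical contributions.* Our controller uses a regularizer that *rewards* distance from the current state (Lemma 2). Two estimates with plant-independent constants pass from energy bounds to pointwise bounds, one for the controller (Lemma 4) and one for the adversary (Lemma 6).

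**Table 1. Comparison with related work.** Here $V_T,\bar D_T$ measure loss and gradient variation, and $H_p$ is the effective memory capacity.

| Reference | Setting | Regret | Sense of optimality |
|---|---|---|---|
| Zhao et al. (2022) | OCO-M | $O(\sqrt{T(1+C_T)})$ | in $T$ and $C_T$ |
| Zhou et al. (2023) | OCO-M, projection-free | $O(\sqrt{T(1+V_T+\bar D_T+C_T)})$ | upper bound |
| Kumar et al. (2023) | OCO-M | $O(\sqrt{H_pT})$ | worst-case memory structure |
| **Theorem 1** | OCO-M, linear memory | $\Theta(\sqrt{\tau T(1+C_T)})$ | every filter; exact constant if $C_T=0$ |
| Xu (2026) | control | $O(\sqrt{T\log N})$ | up to a plant-dependent factor |
| **Theorem 2** | control | $\Theta(\sqrt{\tau T(1+S)\log N})$ | every plant; absolute constants |

## 2 Related Work

**OCO without Memory.** Gradient descent has static regret $GR\sqrt T$ on a ball (Zinkevich, 2003), which is the minimax value in dimension at least three (Abernethy et al., 2008). Zhang et al. (2018) give the optimal dynamic rate, and we use their device of splitting the horizon in our lower bounds. With a constant number of linear optimizations per round, the dimension-free rate $T^{3/4}$ has recently been matched by lower bounds (Sinha, 2026; Weibel et al., 2026). We study the cost of memory separately from this oracle cost.

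**OCO with Memory.** The switching-cost analysis is developed by Anava et al. (2015), Zhao et al. (2022) and Qiu et al. (2026). The closest work is Kumar et al. (2023), who obtain the order $m\sqrt T$ for finite memory and worst-case tight bounds for unbounded memory. Pure delay, a special case of our model, goes back to Weinberger and Ordentlich (2002). Simchowitz (2020) exploits affine memory under strong convexity.

**Online Learning for Control.** Agarwal et al. (2019) reduce control to OCO-M. Foster and Simchowitz (2020) use the Riccati equation when the costs are known quadratics. The closest work is Xu (2026), who tracks averages of simulated policy trajectories and charges each switch its recovery cost. We adopt that model and the idea of averaging trajectories.

**Classical Performance Limits.** Non-minimum-phase zeros limit the squared error in tracking a step (Qiu and Davison, 1993; Toker et al., 2002), and the sum over zeros in Corollary 1 appears in that theory. The identification of group delay with stored energy per unit power is also classical (Smith, 1960). Our contribution is to prove that these quantities determine adversarial regret.

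## 3 Problem Formulation

Unmarked norms are Euclidean or Frobenius. We identify a sequence with its generating function, so $z$ is the unit delay, and we write $*$ for convolution.

**Problem 1 (OCO-M with Linear Memory).** The learner knows a filter $h(z)=\sum_{k=0}^m h_kz^k$ with $h_k\in\mathbb R^r$. In round $t$ it chooses $\mathbf x_t\in\mathcal X\subset\mathbb R^d$. It then observes a function $c_t$ and pays $c_t(y_t)$, where

$$y_t=\sum_{k=0}^m h_k\mathbf x_{t-k}^\top\in\mathbb R^{r\times d}.$$

Decisions and comparators are zero for $t\le0$.

**Assumption 1 (Domain).** The set $\mathcal X$ is convex and compact, contains $0$, and lies in the centered ball of radius $R$.

**Assumption 2 (Losses).** Each $c_t$ is convex and $G$-Lipschitz on $\mathbb R^{r\times d}$.

**Assumption 3 (Normalization).** The vector $e=h(1)$ has norm one.

Any filter with $h(1)\neq0$ can be normalized by rescaling $G$. For $r=1$, the loss sees one linear combination of past decisions. The filter $h=(1,z,\dots,z^m)/\sqrt{m+1}$ gives all jointly convex Lipschitz losses with memory $m$.

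Let $\mathcal R_T$ be the minimax expected dynamic regret for a known budget $C_T$. Throughout the paper, upper bounds are deterministic and hold against adaptive adversaries. Lower bounds use oblivious adversaries and hold for randomized learners with integrable decisions.

By the Fejér–Riesz theorem, there is a real polynomial $o$ with no zeros in $|z|<1$, with $o(1)=1$, and with $|o|=\|h\|$ on the unit circle. The *all-pass factor* $b=h/o$ has norm one on the circle. It therefore has no poles in the closed disk, where $\|b\|\le1$.

**Definition 1 (Effective Memory).** $\tau(h)=1+\langle b(1),b'(1)\rangle$.

The second term is the group delay of $b$ at frequency zero. It is nonnegative, because $e^\top b(z)\le1=e^\top b(1)$ for $z\in[0,1]$.

## 4 Filtered-OGD Algorithm for OCO-M

### 4.1 The Filter

Fix $\delta>0$ and put $\mathsf s(z)=(1+z)/(1-z)$. Let $\mathcal Z$ list the zeros of $o$ on the unit circle, with multiplicity, together with one extra copy of $-1$. Define

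$$\psi(z)=\prod_{a\in\mathcal Z}\frac{\mathsf s(z)-\mathsf s(a)}{\mathsf s(z)-\mathsf s(a)+\delta},\qquad \Theta=z\psi\,e^\top b,\qquad q=\frac{\tau_\delta(1-z)\psi}{o\,(1-\Theta)},$$

where $\tau_\delta=\tau(h)+|\mathcal Z|\delta/2$. By Lemma 1 in Appendix A, $q$ is a stable rational filter with $q(1)=1$. It has order $O(m+1)$.

When decisions are unconstrained, this filter is the entire algorithm.

**Proposition 1 (Projection-Free Guarantee).** *Set $\phi_t=0$ for $t\le1$. Play $\mathbf x_t=(q*\phi)_t$, and update $\phi_{t+1}=\phi_t-\eta g_t^\top e$ with $g_t\in\partial c_t(y_t)$. Then, for all $T$ and $\mathbf v\in\mathbb R^d$,*

$$\sum_{t=1}^T\big(c_t(y_t)-c_t(e\mathbf v^\top)\big)\le\frac{\|\mathbf v\|^2}{2\eta}+\frac{\eta\tau_\delta}2\sum_{t=1}^T\|g_t\|^2 .$$

### 4.2 Keeping the Decisions Feasible

To stay in $\mathcal X$, we apply a smoothed projection *after* filtering. Let $\Pi_{\mathcal X}$ be the Euclidean projection and let $Z$ be a standard Gaussian vector.

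> **Algorithm 1 (Filtered-OGD).**
> **Input:** $\eta,\delta>0$ and an integer $n>m$. Set $\sigma=\eta Gn^2$ and $\mathbf a=0$.
>
> For each block of $n^5$ rounds, numbered $t=1,2,\dots$ within the block:
> 1. Initialize $\phi_t=\mathbf a$ for $t\le1$.
> 2. In round $t$, play $\mathbf x_t=\mathbb E_Z\,\Pi_{\mathcal X}\big((q*\phi)_t+\sigma Z\big)$.
> 3. Take $g_t\in\partial c_t(y_t)$ and set $\phi_{t+1}=\phi_t-\eta g_t^\top e$.
> 4. After the last round $t$ of the block, set $\mathbf a=\Pi_{\mathcal X}(\phi_{t+1})$.

## 5 Dynamic Regret Guarantees of Filtered-OGD

**Theorem 1 (Minimax Regret of OCO-M).** *Fix $h$ and $\mathcal X$, write $\tau=\tau(h)$, and let $T\to\infty$ with $C_T=o(T)$.*

*(i) With suitable parameters, Algorithm 1 guarantees*

$$\mathrm{Regret}_T\le(1+o(1))\,G\sqrt{\tau T(R^2+2RC_T)}.$$

*(ii) If $\mathcal X$ is the ball of radius $R$ in $\mathbb R^d$, then*

$$\mathcal R_T\ge(1-\varepsilon_d-o(1))\,GR\sqrt{\tau T\big(1+\lfloor C_T/2R\rfloor\big)},$$

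*where $\varepsilon_d$ depends only on $h$ and $d$ and tends to $0$ as $d\to\infty$.*

The two leading terms coincide when $C_T=0$. They differ by a factor of at most $\sqrt5$ in general.

**Corollary 1 (Exact Constants).** *Take $C_T=0$ on the ball. Let $T\to\infty$ and then $d\to\infty$.*

*(a) For a scalar filter,*

$$\frac{\mathcal R_T^2}{G^2R^2T}\longrightarrow1+\sum_{h(a)=0,\ |a|<1}\frac{1-|a|^2}{|1-a|^2},$$

*where zeros are counted with multiplicity.*

*(b) If $h_0\ge h_1\ge\dots\ge h_m\ge0$, this limit is $1$.*

*(c) For jointly convex losses that are $G$-Lipschitz in the stacked vector $(\mathbf x_{t-m},\dots,\mathbf x_t)$, the limit is $(m+1)(m+2)/2$.*

*Proof.* In (a), $b$ is a Blaschke product with the listed zeros, and the sum is $b'(1)/b(1)$. In (b), the Eneström–Kakeya theorem says that $h$ has no zeros in the open disk. In (c), take $h=(1,z,\dots,z^m)/\sqrt{m+1}$. Then $o=1$ and $\tau=1+m/2$, and the Lipschitz constant becomes $G\sqrt{m+1}$. ∎

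**Remark 1 (Switching Costs Overcharge).** Suppose the loss sees the average of the last $m+1$ decisions. The switching-cost analysis of gradient descent gives $GR\sqrt{(m+1)T}$. The true value is asymptotically $GR\sqrt T$, even though all decisions remain in $\mathcal X$. For a pure delay $h=z^m$, the factor $\sqrt{m+1}$ is necessary.

## 6 Application to Non-Stochastic Control

### 6.1 The Non-Stochastic Control Problem

Consider a known stabilizable plant with at least one input,

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$

and write $y_t=(x_t,u_t)$. A *policy* is any map from past disturbances to inputs. This includes time-varying linear feedback and nonlinear controllers. Policy $i$ generates a trajectory $y_t^i=(x_t^i,u_t^i)$ under the realized disturbances. The controller can compute $y_t^i$ before acting in round $t$.

**Problem 2 (Non-Stochastic Control).** The controller is given $N\ge2$ policies and an integer $S\ge0$. In round $t$ it chooses $u_t$. It then observes $x_{t+1}$ and a convex $G$-Lipschitz cost $c_t$. The disturbances are arbitrary subject to $\|y_t^i-y_t^j\|\le\rho$ for all $t,i,j$. The regret is

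$$\sum_{t=1}^Tc_t(y_t)-\min_{i_1,\dots,i_T}\sum_{t=1}^Tc_t(y_t^{i_t}),$$

where the sequence $(i_t)$ switches at most $S$ times.

Let $\mathcal R_T(A,B)$ be the minimax expected regret, maximized over classes of $N$ policies.

Let $P$ be the stabilizing solution of the discrete Riccati equation with identity weights, and let $K$ be the LQR gain. Thus $A-BK$ is stable and

$$\|y\|_Q^2:=\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|^2_{I+B^\top PB}.\tag{1}$$

Define $Fy=(x^+,-Kx^+)$, where $x^+=Ax+Bu$. The matrix $F$ is stable, since its nonzero eigenvalues are those of $A-BK$.

**Definition 2 (Effective Memory of a Plant).** With the maximum taken over complex $y=(x,u)\ne0$,

$$\tau(A,B)=\max\left\{\frac{\|y\|_Q^2}{\|y\|^2}:\ Ax+Bu=zx\ \text{ for some }|z|=1\right\}.$$

This is stored energy divided by power in a sinusoidal steady state. Lemma 3 identifies it as a squared $H_\infty$ norm, and as one plus the peak group delay of the plant's all-pass factor. All frequencies now matter, because policies may oscillate.

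### 6.2 Repulsive Regularization for Online Control

Our subroutine competes with trajectories $y_t^\theta=(x_t^\theta,u_t^\theta)$ that are affine in a parameter $\theta$ from a convex set. It uses a regularizer $\Psi$ and positive definite quadratic forms $Q_t$. Put $J_t(x)=\min_uQ_t(x,u)$, and let $-K_tx$ be the minimizer.

> **Algorithm 2 (Repulsive-FTRL).** In round $t$, given the past gradients $g_s$:
> 1. Choose $\theta_t\in\arg\min_\theta\big\{\Psi(\theta)+\sum_{s<t}\langle g_s,y_s^\theta\rangle-\tfrac12J_t(x_t-x_t^\theta)\big\}$.
> 2. Apply $u_t=u_t^{\theta_t}-K_t(x_t-x_t^{\theta_t})$.

The last term in step 1 has the opposite sign to a switching penalty. Similar indefinite objectives occur in $H_\infty$ estimation (Hassibi et al., 1999). The subroutine already gives a bound valid at every horizon.

**Proposition 2.** *If $\|y_t^i-y_t^1\|_Q\le\bar\rho$ for all $t,i$ and $S=0$, then Algorithm 2 with an entropy regularizer has regret at most $G\bar\rho\sqrt{2T\ln N}$.*

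This bound pays for the peak stored energy. To pay only for $\tau=\tau(A,B)$, we adapt the forms $Q_t$ to the trajectory.

Normalize $G=\rho=1$. A *free trajectory* is a trajectory of the plant with $w\equiv0$ and arbitrary inputs and initial state. Each difference $\Delta_t^i=y_t^i-y_t^1$ is free. Given a free trajectory $\Delta_1,\dots,\Delta_L$, define, for $t\le s\le L$,

$$\mu_s^{(t)}=\frac1\tau\Big(\tau+\max_{1\le r\le t}\|F^{s-r}\Delta_r\|_Q^2\Big)^2,\qquad Q_t(y)=\min\sum_{s=t}^L\frac{\|y'_s\|^2}{\mu_s^{(t)}}.\tag{2}$$

The minimum is over free trajectories with $y'_t=y$. The form $Q_t$ depends only on $\Delta_1,\dots,\Delta_t$ and is computed by a Riccati recursion.

> **Algorithm 3 (Controller).**
> **Input:** $\eta>0$ and an epoch length $L$. Let $\mathcal P=\{\pi:\pi_i\ge1/N,\ \sum_i\pi_i=2\}$ and initialize $\pi_i=2/N$.
>
> In each epoch:
> 1. For each $i$, simulate a disturbance-free plant from state $0$. Drive it by Algorithm 2 with $\theta\in\mathbb R$, $\Psi=\theta^2$, $y_t^\theta=\theta\Delta_t^i$, the forms (2), and the true gradients $g_t\in\partial c_t(y_t)$. Call its trajectory $\tilde y^i_t=(\tilde x_t^i,\tilde u_t^i)$.
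> 2. In each round, apply
> $$u_t=-Kx_t+\sum_i\big(\pi_i-\tfrac1N\big)(u_t^i+Kx_t^i)+16\eta\sum_i\pi_i(\tilde u_t^i+K\tilde x_t^i).$$
> 3. At the end, set $\ell_i=\sum_{t\in\text{epoch}}\langle g_t,\Delta_t^i\rangle$. Replace $\pi$ by the minimizer over $\pi'\in\mathcal P$ of $\eta\langle\ell,\pi'\rangle+\mathrm{KL}(\pi'\|\pi)$.

A shorter last epoch uses its own length in (2). Step 3 is the shifted-entropy update of Buchbinder et al. (2012). Updating only once per epoch makes switching cheap, but incurs a regret term proportional to $\ell_i^2$. The simulated corrections earn this term back, at a price of $O(\tau)$ per round. The work per round is linear in $N$ and independent of $T$.

### 6.3 Dynamic Regret Guarantee of Algorithm 3

**Theorem 2 (Minimax Regret of Every Plant).** *There are absolute constants $c,C>0$ with the following property. For every stabilizable $(A,B)$ there is $T_0$ such that, whenever $T\ge T_0(1+S)\ln N$,*

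$$c\ \le\ \frac{\mathcal R_T(A,B)}{G\rho\sqrt{\tau(A,B)\,T\,(1+S)\ln N}}\ \le\ C .$$

*Algorithm 3 attains the upper bound.*

Thus dimensions, stability margins and controllability affect the rate only through $\tau(A,B)$.

**Remark 2 (A Scalar Separation).** Take $x_{t+1}=(1-\gamma)x_t+\gamma^{3/2}u_t$ with $0<\gamma<1$. Then $P\le1/\gamma$, and every steady state has $|x|^2\le\gamma|u|^2$. Hence $\tau\le2$, and the regret against two policies is $\Theta(\sqrt T)$ with constants independent of $\gamma$.

On the other hand, the policies $u\equiv0$ and $u\equiv1$ develop a state gap of $\sqrt\gamma$. Any deviation $(x_t,u_t)$ that removes this gap satisfies $|\sum_t(\gamma x_t-\gamma^{3/2}u_t)|=\sqrt\gamma$, so its total norm is $\Omega(\gamma^{-1/2})$. Two-expert prediction with switching cost $\lambda\ge1$ has value $\Theta(\sqrt{\lambda T})$ for large $T$ (see Altschuler and Talwar, 2018). Charging recovery costs therefore certifies only $\gamma^{-1/4}\sqrt T$.

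**Remark 3 (Physical Comparators).** One may require the comparator to switch physically, by applying $u=u_t^{i_t}-K(x-x_t^{i_t})$. This changes its cost by at most a plant-dependent multiple of $G\rho S$. Theorem 2 remains true after enlarging $T_0$.

## 7 Conclusion

For linear memory and linear plants, the group delay of the all-pass factor determines the regret. It gives the exact leading constant in OCO-M, and the dependence on the plant up to absolute constants in control.

The results have limits. Both theorems fix the system and take the horizon large. They assume jointly convex losses and known budgets $C_T$ and $S$. The lower bound in Theorem 1 needs large dimension, and Theorem 2 concerns the hardest class of $N$ policies. The constrained learner also uses projections, so it does not retain the low cost per round of Frank–Wolfe.

## Appendix A. Dynamic Regret Analysis of Filtered-OGD

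In Appendices A and B we take $G=1$. The symbol $\Gamma$ denotes constants depending only on $h,\delta,d$. We use throughout that a rational function with no poles in the closed disk has exponentially decaying coefficients.

### A.1 The Filter Inequality

**Lemma 1.** *The functions $q$ and*

$$E(z)=\tfrac12ee^\top+\frac{z\,(e-hq)\,e^\top}{1-z}$$

*are real rational functions without poles in the closed disk, and $q(1)=1$. Every finitely supported sequence $g_t\in\mathbb R^{r\times d}$ satisfies*

$$\sum_t\langle g_t,(E*g)_t\rangle\le\frac{\tau_\delta}2\sum_t\|g_t\|^2.$$

*Proof.* For $|z|\le1$ with $z\neq1$, we have $\operatorname{Re}\mathsf s(z)\ge0$, with equality on the circle. So each factor of $\psi$ is analytic and has modulus less than one at these points. At $z=1$ each factor has value $1$ and derivative $\delta/2$. Conjugate symmetry of $\mathcal Z$ makes $\psi$ real.

It follows that $\Theta(1)=1$ and $\Theta'(1)=\tau_\delta>0$, while $|\Theta|<1$ elsewhere in the closed disk. The zeros of $\psi$ cancel those of $o$ on the circle. Hence $q$ has no poles in the closed disk and $q(1)=1$. Since $e-hq$ vanishes at $1$, the function $E$ has no poles there either.

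Put $W=z\psi\,be^\top$, so that $W^2=\Theta W$. On the circle, away from $1$, the matrix $W$ is a contraction and

$$E=\tfrac12\mathsf s(z)ee^\top-\tau_\delta W(I-W)^{-1}.$$

The first term is skew-Hermitian. For $g=(I-W)\xi$,

$$\|g\|^2+2\operatorname{Re}\langle g,W\xi\rangle=\|\xi\|^2-\|W\xi\|^2\ge0.$$

Thus the Hermitian part of $E$ is at most $\tau_\delta I/2$. Parseval's identity finishes the proof. ∎

### A.2 Proof of Proposition 1

Set $g_t=0$ outside $1,\dots,T$. Since $\phi^\top=-\eta\frac z{1-z}e^\top g$,

$$y_t=e\phi_t^\top+\eta(E*g)_t-\tfrac\eta2ee^\top g_t.$$

Therefore

$$\eta\langle g_t,y_t-e\mathbf v^\top\rangle=\tfrac12\|\phi_t-\mathbf v\|^2-\tfrac12\|\phi_{t+1}-\mathbf v\|^2+\eta^2\langle g_t,(E*g)_t\rangle.$$

Sum over $t$, and apply Lemma 1 and convexity. ∎

### A.3 Proof of Theorem 1(i)

Define

$$\Phi_0(\phi)=\max_{\mathbf v\in\mathcal X}\big\{\langle\phi,\mathbf v\rangle-\tfrac12\|\mathbf v\|^2\big\},\qquad\Phi(\phi)=\mathbb E\,\Phi_0(\phi+\sigma Z).$$

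The function $\Phi_0$ is convex with $1$-Lipschitz gradient $\Pi_{\mathcal X}$. Consequently

$$0\le\Phi-\Phi_0\le\sigma^2d/2,\qquad\|\nabla\Phi-\Pi_{\mathcal X}\|\le\sigma\sqrt d,\qquad0\preceq\nabla^2\Phi\preceq I.$$

Shifting the density of $\sigma Z$ by a vector $\xi$ changes it by at most $\|\xi\|/\sigma$ in $L^1$. Hence $\nabla^2\Phi$ is $1/\sigma$-Lipschitz in operator norm.

**One block.** Consider a block of length $L\le n^5$ with anchor $\mathbf a$ and next anchor $\mathbf a'$. Set $g_t=0$ outside the block, and let

$$\hat y_t=\sum_kh_k\nabla\Phi\big((q*\phi)_{t-k}\big)^\top.$$

The increments of $\phi$ have norm at most $\eta$, and $q(1)=1$. So $\|(q*\phi)_{t-k}-\phi_t\|\le\Gamma\eta$ for $0\le k\le m$.

The same estimate in the preceding block shows that its last $m$ decisions lie within $\Gamma\eta+\sigma\sqrt d$ of $\mathbf a$. For the first block they equal $\mathbf a=0$. Since $y_t=\hat y_t$ for $t>m$, we get

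$$\sum_{t=1}^L\|y_t-\hat y_t\|\le\Gamma\sigma.\tag{3}$$

Let $H_t=\nabla^2\Phi(\phi_t)$. Taylor expansion at $\phi_t$ gives

$$\hat y_t=e\nabla\Phi(\phi_t)^\top+\eta\big((E*g)_t-\tfrac12ee^\top g_t\big)H_t+O(\Gamma\eta^2/\sigma).$$

Expanding $\Phi(\phi_{t+1})$ to second order as well,

$$\eta\langle g_t,\hat y_t\rangle\le\Phi(\phi_t)-\Phi(\phi_{t+1})+\eta^2\langle g_t,(E*g)_tH_t\rangle+\Gamma\eta^2/n^2.\tag{4}$$

Split the block into at most $n^4$ intervals $I$ of length at most $n$. On each, replace $H_t$ by its first value $H$. This costs at most $\Gamma n^2\eta/\sigma=\Gamma$ in $\sum_{t\in I}\langle g_t,(E*g)_tH_t\rangle$. Next replace $g$ by $g\mathbf 1_I$, which costs at most $\sum_kk\|E_k\|\le\Gamma$. Applying Lemma 1 to $g_tH^{1/2}\mathbf 1_I(t)$ and summing over $I$ gives

$$\sum_{t=1}^L\langle g_t,(E*g)_tH_t\rangle\le\tau_\delta L/2+\Gamma n^4.\tag{5}$$

For $\mathbf v\in\mathcal X$, the quantity $\Phi_0(\phi)-\langle\phi,\mathbf v\rangle+\frac12\|\mathbf v\|^2$ is at least $\frac12\|\mathbf v-\Pi_{\mathcal X}\phi\|^2$, with equality when $\phi\in\mathcal X$. Also $\eta\sum_tg_t^\top e=\mathbf a-\phi_{L+1}$. Combining these facts with (3)–(5),

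$$\eta\sum_{t=1}^L\langle g_t,y_t-e\mathbf v^\top\rangle\le\tfrac12\|\mathbf v-\mathbf a\|^2-\tfrac12\|\mathbf v-\mathbf a'\|^2+\eta^2\big(\tau_\delta L/2+\Gamma n^4\big).$$

**All blocks.** In block $j=1,\dots,J$, take $\mathbf v=\mathbf v^j$, the comparator in its first round. Since $\mathbf a_1=0$, the squared distances sum to

$$\langle\mathbf v^J,\mathbf a_{J+1}\rangle-\tfrac12\|\mathbf a_{J+1}\|^2+\sum_{j=2}^J\langle\mathbf v^{j-1}-\mathbf v^j,\mathbf a_j\rangle\le\tfrac12R^2+RC_T.$$

Replacing the comparator's true output by $e\mathbf v_t^\top$ costs at most $\Gamma(R+C_T)$. Freezing it within blocks costs at most $n^5C_T$. Hence

$$\mathrm{Regret}_T\le\frac{R^2+2RC_T}{2\eta}+\eta\Big(\frac{\tau_\delta T}2+\frac{\Gamma T}n+\Gamma n^4\Big)+(n^5+\Gamma)(R+C_T).$$

Choose $\eta=\sqrt{(R^2+2RC_T)/(\tau T)}$. The last term is of lower order because $C_T=o(T)$. Let $T\to\infty$, then $n\to\infty$, then $\delta\to0$. A diagonal choice of parameters gives the claim. ∎

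## Appendix B. Proof of Theorem 1(ii)

The adversary uses the function

$$k(z)=\frac{e-zb(z)}{1-z}.$$

In the scalar case this is the boundary reproducing kernel of a model space (Ahern and Clark, 1970).

Put $\kappa=e^\top k$, so that $\kappa(1)=\tau$. On the unit circle, $\|b\|=1$ and $h=ob$ give

$$\|k\|^2=2\operatorname{Re}\frac{\kappa}{1-\bar z}=\tau+2\operatorname{Re}\frac{z(\tau-\kappa)}{1-z},\qquad k^*z^jh=z^jo\,\kappa.$$

A function analytic on the closed disk and vanishing at $0$ has mean zero on the circle. Therefore

$$\sum_i\|k_i\|^2=\tau,\qquad\sum_i\langle k_{i+j},h_i\rangle=0\quad(j\ge1).\tag{6}$$

Let $\xi_s$ be an independent uniform sign times the coordinate vector with index $s$ modulo $d$. Use the losses $c_t(y)=\langle g_t,y\rangle$, where

$$g_t=\frac1\Lambda\sum_{s=1}^tk_{t-s}\xi_s^\top,\qquad\Lambda=\sqrt\tau+\sum_{i\ge d}\|k_i\|.$$

Any $d$ consecutive vectors $\xi_s$ are orthonormal, so $\|g_t\|\le1$.

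**The learner.** Up to an error $\Gamma R$ from the last $m$ rounds, its loss is $\sum_t\langle\mathbf x_t,p_t\rangle$ with $p_t=\sum_ig_{t+i}^\top h_i$. By (6), $p_t$ is a linear combination of the $\xi_s$ with $s\ge t$. These are centered and independent of $\mathbf x_t$. So the expected loss is at least $-\Gamma R$.

**The comparator.** Split the horizon into $J=1+\lfloor C_T/2R\rfloor$ intervals $I$ of length at least $\lfloor T/J\rfloor$. On each, use a point of norm $R$ opposite to $\sum_{t\in I}g_t^\top e$. The path length is at most $C_T$. Since $\sum_{t\in I}g_t^\top e=\frac\tau\Lambda\sum_{t\in I}\xi_t+O(\Gamma)$, the comparator's loss is at most

$$-\frac{R\tau}\Lambda\sum_I X_I+\Gamma RJ,\qquad X_I=\Big\|\sum_{t\in I}\xi_t\Big\|.$$

We have $\mathbb EX_I^2=|I|$. If coordinate $i$ occurs $n_i$ times in $I$, then

$$\mathbb EX_I^4=|I|^2+2\sum_in_i(n_i-1)\le|I|^2(1+2/d).$$

Hölder's inequality gives, for any random variable $X$ with finite nonzero fourth moment,

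$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{7}$$

The expected regret is therefore at least

$$\frac{R\tau J\sqrt{\lfloor T/J\rfloor}}{\Lambda\sqrt{1+2/d}}-\Gamma RJ.$$

Finally, $J=o(T)$, and $\Lambda\to\sqrt\tau$ as $d\to\infty$. ∎

## Appendix C. Dynamic Regret Analysis of Non-Stochastic Control

From now on, $\Gamma$ denotes constants depending only on $(A,B)$, and $C$ denotes absolute constants.

### C.1 Energy Identities

Let $\mathcal U$ be the space of vectors $(0,u)$. Free trajectories are exactly the sequences $y_{t+1}=Fy_t+\nu_{t+1}$ with $\nu_{t+1}\in\mathcal U$. Explicitly, $\nu_t=(0,u_t+Kx_t)$. By (1),

$$\|Fy\|_Q^2=\|y\|_Q^2-\|y\|^2,\qquad\langle Fy,\nu\rangle_Q=0\quad(\nu\in\mathcal U).\tag{8}$$

In particular, $F$ is a contraction in $\|\cdot\|_Q$, and $\sum_{j\ge0}\|F^jy\|^2=\|y\|_Q^2$. Polarizing (8) gives, for every free trajectory and every vector $g$,

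$$\langle g,y_t\rangle=\langle g,y_t\rangle_Q-\langle Fg,y_{t+1}\rangle_Q.\tag{9}$$

**Lemma 3.** *Let $\mathcal N(\zeta)=(I-\zeta F)^{-1}$. For $|\zeta|=1$ and complex $\nu\in\mathcal U$ with $\|\nu\|_Q=1$, the vector $y=\mathcal N(\zeta)\nu$ satisfies*

$$\|y\|=1,\qquad\|y\|_Q^2=1+\langle y,\zeta\mathcal N'(\zeta)\nu\rangle.$$

*The maximum of $\|y\|_Q^2$ over such $\zeta,\nu$ is $\tau$. Moreover, if $y_0=0$ and $y_t=Fy_{t-1}+\nu_t$ with $\nu_t\in\mathcal U$, then*

$$\sum_t\|y_t\|_Q^2\le\tau\sum_t\|\nu_t\|_Q^2.\tag{10}$$

*Proof.* Apply (8) to $y=\zeta Fy+\nu$ to get $\|y\|=1$. The condition $y-\zeta Fy\in\mathcal U$ is equivalent to $Ax+Bu=\bar\zeta x$. So, up to scaling, these vectors are exactly those in Definition 2, and Parseval's identity gives (10).

Telescoping (9) along the trajectory $\bar\zeta^ty$ gives $\sum_{j\ge0}\langle y,(\zeta F)^jy\rangle=\|y\|_Q^2$. The terms with $j\ge1$ sum to $\langle y,\zeta\mathcal N'(\zeta)\nu\rangle$. ∎

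### C.2 Analysis of Repulsive-FTRL

**Lemma 2.** *Suppose that the learner and all $y^\theta$ experience the same disturbances, and that the minimizers in Algorithm 2 exist. Assume that, for some numbers $\mu_t>0$:*

1. *$Q_t(y)\ge\|y\|^2/\mu_t+J_{t+1}(Ax+Bu)$ for all $y=(x,u)$ and all rounds but the last;*
2. *$\Psi(\theta)-\frac12Q_t(y_t^\theta)$ is convex in $\theta$;*
3. *$\Psi(\theta)\ge\frac12J_1(x_1-x_1^\theta)$ for all $\theta$.*

*Then, for all $t$ and $\theta$,*

$$\sum_{s<t}\langle g_s,y_s-y_s^\theta\rangle+\tfrac12Q_t(y_t-y_t^\theta)\le\Psi(\theta)+\tfrac12\sum_{s<t}\mu_s\|g_s\|^2.$$

*Proof.* Let

$$U_t(\theta)=\Psi(\theta)-\sum_{s<t}\langle g_s,y_s-y_s^\theta\rangle-\tfrac12J_t(x_t-x_t^\theta).$$

Define $W_t$ in the same way, with $Q_t(y_t-y_t^\theta)$ in place of $J_t(x_t-x_t^\theta)$. Then $\theta_t$ minimizes $U_t$, and $W_t$ is convex by assumption 2.

By completing the square and using the choice of $u_t$, the difference $U_t-W_t$ is the squared norm of an affine function that vanishes at $\theta_t$. Evaluate $U_t$ at $(1-\alpha)\theta_t+\alpha\theta$ to get

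$$W_t(\theta_t)=U_t(\theta_t)\le(1-\alpha)W_t(\theta_t)+\alpha W_t(\theta)+O(\alpha^2).$$

Letting $\alpha\downarrow0$ shows that $\min W_t=\min U_t$. By assumption 1,

$$U_{t+1}(\theta)\ge W_t(\theta)+\frac{\|y_t-y_t^\theta\|^2}{2\mu_t}-\langle g_t,y_t-y_t^\theta\rangle\ge W_t(\theta)-\frac{\mu_t\|g_t\|^2}2.$$

Since $U_1\ge0$, induction gives $W_t\ge-\frac12\sum_{s<t}\mu_s\|g_s\|^2$, which is the claim. ∎

*Proof of Proposition 2.* On the simplex, take

$$y_t^\theta=\sum_i\theta_iy_t^i,\qquad\Psi=\frac1\eta\sum_i\theta_i\ln(N\theta_i),\qquad\mu_t=\eta\bar\rho^2,\qquad Q_t=\|\cdot\|_Q^2/\mu_t.$$

Assumption 1 of Lemma 2 follows from (1), and assumption 3 from $\Psi\ge0$. Along a direction $\xi$ with $\sum_i\xi_i=0$, the second derivative of $\Psi$ is at least $\|\xi\|_1^2/\eta$. That of $\frac12Q_t(y_t^\theta)$ is at most the same quantity. This gives assumption 2.

Apply Lemma 2 at $t=T$, and bound the last round by $\langle g_T,y\rangle\le\frac12Q_T(y)+\frac12\mu_T\|g_T\|^2$. The regret is at most $\ln N/\eta+\eta\bar\rho^2G^2T/2$. Optimize over $\eta$. ∎

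### C.3 The Weights Average to $O(\tau)$

The next proof adapts two classical arguments of harmonic analysis, the John–Nirenberg and Cotlar inequalities.

**Lemma 4.** *Let $\Delta_1,\dots,\Delta_L$ be a free trajectory with $\|\Delta_t\|\le1$. The weights $\mu_t=\mu_t^{(t)}$ from (2) satisfy $\mu_t\le\Gamma$ and $\sum_{t\le L}\mu_t\le C\tau L+\Gamma$.*

*Proof.* Put $a_t=\|\Delta_t\|_Q\le\Gamma$. The bound $\mu_t\le\Gamma$ follows because $F$ is a contraction.

By (8), $a_{t+1}^2=a_t^2-\|\Delta_t\|^2+\|\nu_{t+1}\|_Q^2$. Together with (10), this gives, for $r\le s$,

$$a_r^2\le a_s^2+s-r,\qquad\sum_{t=r+1}^s\|\Delta_t-F^{t-r}\Delta_r\|_Q^2\le\tau(s-r+a_s^2-a_r^2).\tag{11}$$

Since $F$ is stable, every interval $I\subseteq\{1,\dots,L\}$ satisfies

$$\sum_{t\in I}a_t^2\le2\tau|I|+\Gamma.\tag{12}$$

**A fourth-moment bound.** Fix $\lambda>0$. Let $I=\{r+1,\dots,s-1\}$ be a maximal interval on which $a_t>\lambda$, with $n=|I|\ge1$. Suppose first that it contains neither $1$ nor $L$, so that $a_r,a_s\le\lambda$.

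For $t\in I$ we have $0<a_t-a_r\le\|\Delta_t-F^{t-r}\Delta_r\|_Q$. By (11),

$$\sum_{t\in I}(a_t-\lambda)^2+n(\lambda-a_r)^2\le2\tau n+2\tau\lambda(\lambda-a_r).$$

Hence $\sum_{t\in I}(a_t-\lambda)^2\le2\tau n+\tau^2\lambda^2/n$. If $n^2\ge\tau\lambda^2$, this is at most $3\tau n$. Otherwise, (11) gives $a_t^2\le\lambda^2+n$. Then $a_t-\lambda\le n/(2\lambda)\le\sqrt\tau/2$, and the bound $3\tau n$ holds again.

At most two maximal intervals contain $1$ or $L$, and (12) handles them. Thus

$$\sum_t(a_t-\lambda)_+^2\le3\tau\,\#\{t:a_t>\lambda\}+\Gamma.$$

Integrate against $12\lambda\,d\lambda$ over $0<\lambda<\max_ta_t$. Using (12),

$$\sum_ta_t^4\le18\tau\sum_ta_t^2+\Gamma\le36\tau^2L+\Gamma.\tag{13}$$

**A maximal bound.** Let $\bar a_s\ge a_s$ be the largest average of $a_t$ over an interval ending at $s$. We claim that, for all $r\le s$,

$$\|F^{s-r}\Delta_r\|_Q\le2\bar a_s+\sqrt\tau.$$

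Put $n=s-r$. If $n<\tau$, the left side is at most $a_r\le a_s+\sqrt\tau$. If $n\ge\tau$, then for each $t\in\{r+1,\dots,s\}$ it is at most $a_t+\|\Delta_t-F^{t-r}\Delta_r\|_Q$. Averaging over $t$ and using (11) bounds it by

$$\bar a_s+\sqrt{\tau(n+a_s^2)/n}\le\bar a_s+\sqrt\tau+a_s.$$

This proves the claim, so $\mu_s\le C(\tau+\bar a_s^4/\tau)$. The Hardy–Littlewood maximal inequality $\sum_s\bar a_s^4\le C\sum_sa_s^4$ and (13) finish the proof. ∎

### C.4 The Corrections

**Lemma 5.** *Let $\Delta$ be as in Lemma 4, and let $\tilde y$ be the trajectory simulated for it in step 1 of Algorithm 3. Extend it by $\tilde y_{t+1}=F\tilde y_t$ for $t\ge L$. If all $\|g_t\|\le1$ and $\ell=\sum_{t\le L}\langle g_t,\Delta_t\rangle$, then*

$$\sum_{t\ge1}\langle g_t,\tilde y_t\rangle\le-\ell^2/8+C\tau L+\Gamma.$$

*Proof.* Assumption 1 of Lemma 2 holds because $\mu_s^{(t+1)}\ge\mu_s^{(t)}$.

Put $e_j=\|F^j\Delta_t\|_Q^2$. Using the continuation $F^j\Delta_t$ in (2),

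$$Q_t(\Delta_t)\le\sum_{j\ge0}\frac{\tau(e_j-e_{j+1})}{(\tau+e_j)^2}\le\int_0^\infty\frac{\tau\,d\xi}{(\tau+\xi)^2}=1.$$

With $\Psi=\theta^2$, this gives assumptions 2 and 3 and the existence of minimizers. Lemma 2 at $t=L$ yields, for all $\theta$,

$$\sum_{t<L}\langle g_t,\tilde y_t\rangle\le\theta\ell+|\theta|+\theta^2+\tfrac12\sum_t\mu_t-\frac{\|\tilde y_L-\theta\Delta_L\|^2}{2\mu_L}.$$

The rounds $t\ge L$ contribute at most $\Gamma\|\tilde y_L\|\le\Gamma\|\tilde y_L-\theta\Delta_L\|+\Gamma|\theta|$. By Young's inequality and Lemma 4, the total is at most $\theta\ell+2\theta^2+C\tau L+\Gamma$. Take $\theta=-\ell/4$. ∎

### C.5 Proof of the Upper Bound in Theorem 2

The minimax regret scales linearly in $G$ and $\rho$, so take $G=\rho=1$. Set $g_t=0$ for $t>T$. Index the epochs by $k$, and let $p_k=\pi_k-\frac1N\mathbf 1$, which is a probability vector.

**Decomposition.** By linearity, during epoch $k$,

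$$y_t=\sum_ip_{k,i}y_t^i+d_t+16\eta\sum_{k'\le k}\sum_i\pi_{k',i}\,\tilde y_t^{k',i}.$$

Here $d_t$ is the sum of the responses under $F$ to the gaps $\sum_i(p_{k',i}-p_{k'+1,i})\Delta^i$ left at the ends of earlier epochs. Hence

$$\sum_t\|d_t\|\le\Gamma\sum_k\|\pi_{k+1}-\pi_k\|_1.\tag{14}$$

**The weights.** Suppose $2\eta L\le1$. The optimality condition in step 3 gives, for $\pi\in\mathcal P$,

$$\eta\langle\ell_k,\pi_{k+1}-\pi\rangle\le\mathrm{KL}(\pi\|\pi_k)-\mathrm{KL}(\pi\|\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k).$$

The Fenchel–Young inequality, together with $\exp(x)-1-x\le x^2$ for $|x|\le1$, gives

$$\eta\langle\ell_k,\pi_k-\pi_{k+1}\rangle\le\tfrac12\mathrm{KL}(\pi_{k+1}\|\pi_k)+2\eta^2\sum_i\pi_{k,i}\ell_{k,i}^2.$$

For vectors of mass two, Pinsker's inequality reads $\mathrm{KL}(\pi'\|\pi)\ge\frac14\|\pi'-\pi\|_1^2$. So the unused half of the divergence pays for (14), at an extra cost of $\eta\Gamma$ per epoch.

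In each epoch, take $\pi$ to be $\frac1N\mathbf 1$ plus the indicator of the comparator's first policy in that epoch. Freezing the comparator in this way costs at most $LS$. The divergences telescope over at most $1+S$ stretches, and $\mathrm{KL}\le2\ln(2N)$ on $\mathcal P\times\mathcal P$.

**Overall bound.** By Lemma 5, the corrections started in an epoch of length $L_k$ contribute at most

$$-2\eta\sum_i\pi_{k,i}\ell_{k,i}^2+\eta(C\tau L_k+\Gamma).$$

The terms in $\ell_{k,i}^2$ cancel. By convexity of the costs,

$$\mathrm{Regret}\le\frac{2(1+S)\ln(2N)}\eta+\eta\big(C\tau T+\Gamma\lceil T/L\rceil\big)+LS.$$

Here $\Gamma$ does not depend on $L$. Choose $L=\lceil\Gamma\rceil$ and $\eta=\sqrt{(1+S)\ln(2N)/(\tau T)}$. For $T_0$ large enough, $2\eta L\le1$ and $LS\le\sqrt{T(1+S)}$. The upper bound follows. ∎

## Appendix D. Proof of the Lower Bound in Theorem 2

Take a maximizer $(z,\mathsf y)$ in Definition 2 with $\|\mathsf y\|=1$. If $z=\pm1$, choose $\mathsf y$ real. Then $r_t=\operatorname{Re}(z^t\mathsf y)$ is a free trajectory, and for every interval $I$,

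$$\|r_t\|\le1,\qquad\|r_t\|_Q\le\sqrt\tau,\qquad\sum_{t\in I}\|r_t\|_Q^2\ge\tau|I|/2-\Gamma.\tag{15}$$

For $z^2\neq1$, the last inequality holds because $\|r_t\|_Q^2-\tau/2$ is a sinusoid with bounded partial sums.

Let $\epsilon_t$ be independent uniform signs. Let $\beta_t\in\{0,1\}$ be gates that depend only on earlier signs. Define

$$g_0=0,\qquad g_t=Fg_{t-1}+\epsilon_t\beta_tr_t,\qquad M(g)=\sup_{j\ge0}\|F^jg\|.$$

### D.1 Keeping the Gradients Bounded

**Lemma 6.** *There is an absolute constant $C_0$ such that $\mathbb E\,M(g_t)\le C_0\sqrt\tau$ for all $t$ and all choices of gates.*

*Proof.* Put $k_j=(\bar zF)^j\mathsf y$ and $Z_j=\sum_{s=1}^t\epsilon_s\beta_sk_{t-s+j}$. Then $F^jg_t=\operatorname{Re}(z^{t+j}Z_j)$, so it suffices to bound $\mathbb E\sup_j\|Z_j\|$.

Let $D(j,j')=\|k_j-k_{j'}\|_Q$. The difference $Z_j-Z_{j'}$ is a martingale sum in a Hilbert space. By (8), its increments have deterministic bounds whose squares sum to at most $D(j,j')^2$. Pinelis (1994, Theorem 3.5) gives

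$$\Pr\big(\|Z_j-Z_{j'}\|>uD(j,j')\big)\le2\exp(-u^2/2).$$

Dudley's chaining argument uses only this tail bound and the triangle inequality. It gives

$$\mathbb E\sup_j\|Z_j-Z_0\|\le C\int_0^{2\sqrt\tau}\sqrt{\ln \mathrm{Cov}(\varepsilon)}\,d\varepsilon,\tag{16}$$

where $\mathrm{Cov}(\varepsilon)$ is the covering number of $\{0,1,\dots\}$ under $D$. We bound it using two estimates.

First, let $\nu=\mathsf y-\bar zF\mathsf y\in\mathcal U$, so $\|\nu\|_Q=1$. Apply the inputs $z^s\nu$ for $l$ rounds, starting from zero, and then stop. After $j$ further rounds, the $Q$-norm of the trajectory is $D(j,j+l)$. This is nonincreasing in $j$, so (10) gives

$$D(j,j+l)^2\le\frac{\tau l}{j+1}.\tag{17}$$

Second, put $e_j=\|k_j\|_Q^2=\sum_{i\ge j}\|k_i\|^2$, and fix an integer $p\ge1$. For $j\le j'$, (8) and (17) give

$$\begin{aligned}D(j,j')^2&=\sum_{0\le i<pj'}\|k_{j+i}-k_{j'+i}\|^2+D(j+pj',j'+pj')^2\\&\le4\big(e_j-e_{(p+1)j'}\big)+\tau/p.\end{aligned}\tag{18}$$

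Give $j$ the label $\lfloor pe_j/\tau\rfloor\in\{0,\dots,p\}$. Call $j$ *quiet* if $j$ and $(p+1)j$ have the same label. By (18), the quiet indices with a given label have squared diameter at most $5\tau/p$.

The label is nonincreasing, so it drops at no more than $p$ indices $i$. Every index that is not quiet lies in one of the ranges $[i/(p+1),i)$. Since $(1+1/p)^{p^2}\ge p+1$, each range is covered by $p^2$ intervals whose endpoints have ratio $1+1/p$. By (17), each such interval has squared diameter at most $\tau/p$.

Thus $\mathrm{Cov}(\sqrt{5\tau/p})\le p+1+p^3$, and (16) is at most $C\sqrt\tau$. Finally, $\mathbb E\|Z_0\|\le\sqrt\tau$. ∎

### D.2 The Costs

Take $w\equiv0$. Let $n_0$ be a large integer depending only on the plant. Set $\beta_t=1$ exactly when $t\le T-n_0$ and $M(g_{t-1})\le2C_0\sqrt\tau$. By Lemma 6 and Markov's inequality,

$$\Pr(\beta_t=1)\ge\tfrac12\qquad(t\le T-n_0).\tag{19}$$

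We have $M(Fg)\le M(g)$ and $M(r_t)\le\sqrt\tau$. By induction, $\|g_t\|\le M(g_t)\le G:=(2C_0+1)\sqrt\tau$.

Use the costs

$$c_t(y)=\langle g_t,y\rangle\quad(t<T),\qquad c_T(y)=\langle g_T,y\rangle_Q.$$

Since $g_T=F^{n_0}g_{T-n_0}$, the last cost is also $G$-Lipschitz once $n_0$ is large. By (9), every free trajectory satisfies

$$\sum_{t=1}^Tc_t(y_t)=\sum_{t=1}^T\epsilon_t\beta_t\langle r_t,y_t\rangle_Q.\tag{20}$$

Both $\beta_t$ and the controller's $y_t$ are determined before $\epsilon_t$ is revealed. So every controller has expected cost zero.

### D.3 The Policies

Put $J_0=\lfloor\log_2N\rfloor$, $J=(1+S)J_0$ and $n=\lfloor T/J\rfloor$. Enlarging $T_0$ makes $n$ as large as needed.

Take $J$ consecutive intervals of $n$ rounds. On interval $j$, let $\chi^j$ rise linearly from $0$ to $1$ in $n_0$ steps, stay at $1$, and fall to $0$ in the last $n_0$ steps. Let it vanish elsewhere. Define free trajectories by

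$$y_0^{(j)}=0,\qquad y_t^{(j)}=Fy_{t-1}^{(j)}+\chi_t^j(r_t-Fr_{t-1}).$$

The error $d_t^j=y_t^{(j)}-\chi_t^jr_t$ obeys

$$d_t^j=Fd_{t-1}^j+(\chi^j_{t-1}-\chi^j_t)Fr_{t-1},$$

so $\sum_t\|d_t^j\|\le\Gamma$.

For $\sigma\in\{\pm1\}^J$, put $y^\sigma=\sum_j\sigma_jy^{(j)}$. The increments of $\sum_j\sigma_j\chi^j$ have size at most $1/n_0$. The same recursion therefore gives $\|y_t^\sigma\|\le1+\Gamma/n_0\le2$ for large $n_0$.

Our class consists of the $2^{J_0}$ policies that generate $y^\sigma$ for $J_0$-periodic $\sigma$, with duplicates added to reach $N$. Each is the LQR feedback plus a fixed feedforward signal. The class satisfies Problem 2 with $\rho=4$.

By switching after each group of $J_0$ intervals, a comparator can match the feedforward signal of any $y^\sigma$. Its trajectory then differs from $y^\sigma$ by $S$ decaying transients, which cost at most $\Gamma S$. By (20), the best comparator has cost at most

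$$-\sum_j|X_j|+\Gamma S,\qquad X_j=\sum_{t\le T-n_0}\epsilon_t\beta_t\alpha_t^j,\qquad\alpha_t^j=\langle r_t,y_t^{(j)}\rangle_Q.$$

The coefficients $\alpha_t^j$ are deterministic. Put $V_j=\sum_{t\le T-n_0}(\alpha_t^j)^2$. By (15) and the bound on $d^j$, the sum of $\alpha_t^j$ over the rounds with $\chi_t^j=1$ is at least $\tau n/2-\Gamma\ge\tau n/4$. By Cauchy–Schwarz, $V_j\ge\tau^2n/16$.

By (19), $\mathbb EX_j^2\ge V_j/2$. Expanding the fourth power one martingale increment at a time gives $\mathbb EX_j^4\le3V_j^2$. So (7) yields $\mathbb E|X_j|\ge\sqrt{V_j/24}\ge\tau\sqrt n/20$.

For $T_0$ large enough, the expected regret of every controller is thus at least

$$\frac{J\tau\sqrt n}{20}-\Gamma S\ \ge\ \frac{\tau\sqrt{JT}}{40}\ =\ \frac{G\rho\sqrt{\tau JT}}{160(2C_0+1)}.$$

Since $J\ge\frac12(1+S)\ln N$, rescaling to arbitrary $G$ and $\rho$ completes the proof. ∎
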